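# When Is Stochastic Simulation Metamodeling Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic simulation metamodeling problem is easy if the whole response surface can be estimated to mean integrated squared error $\epsilon^2$ with $\mathcal O(\epsilon^{-2})$ simulation runs, the cost of estimating a single mean. Rosenbaum and Staum showed that multi-level Monte Carlo (MLMC) achieves this when the output is a Lipschitz function of one parameter. We drop all assumptions about continuity and the number of parameters. We assume instead that the sample paths take values in $[0,1]$ and lie in a known class whose fat-shattering dimension at scale $\gamma$ is at most $v(\gamma)$, where $v\ge1$. Counting only simulation runs, we prove that all such problems are easy if and only if $\int_0^1v(\gamma)\,\mathrm d\gamma$ is finite. The worst-case cost is then of order $(\int_0^1v)^2\epsilon^{-2}$ as $\epsilon\to0$. For $v(\gamma)=\gamma^{-p}$, the boundary is therefore at $p=1$, although smoothness classes and the uniform central limit theorem both suggest $p=2$. The worst-case cost is of order $\epsilon^{-2}(\log\log\epsilon^{-1})^2$ at $p=1$, and it is $\epsilon^{-2}(\log\epsilon^{-1})^{2-2/p+o(1)}$ for $1<p<2$. The upper bounds come from a form of MLMC whose weights are generated by a branching process. The lower bounds hold for all adaptive randomized procedures.

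## 1 Introduction

A stochastic simulation model turns an input $\theta$ and a stream $\omega$ of random numbers into an output $Y(\theta,\omega)$. Metamodeling, also known as parametric integration, is the task of estimating the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$ over a whole domain of inputs. Estimating it at one input to precision $\epsilon$ takes on the order of $\epsilon^{-2}$ runs. With common random numbers, the entire surface can sometimes be obtained for the same order of cost (Heinrich and Sindambiwe, 1999; Heinrich, 2001). Rosenbaum and Staum (2015) call such a problem *easy*. When the sample paths $Y(\cdot,\omega)$ are Lipschitz on a $d$-dimensional domain, their bound on the cost of multi-level Monte Carlo (MLMC) is $\mathcal O(\epsilon^{-2})$ for $d=1$, $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ for $d=2$, and $\mathcal O(\epsilon^{-d})$ for $d>2$. They point out that operations research needs a theory that allows discontinuous output.

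This article asks what makes a problem easy when neither smoothness nor dimension is available to explain it. We measure the class of possible sample paths by its fat-shattering dimension. This is the largest number of inputs at which the paths can be high or low in every combination, with a gap of $\gamma$. It is defined for any class on any domain, and for Lipschitz paths it has order $\gamma^{-d}$. The Lipschitz bounds thus suggest that the boundary of easiness lies at the exponent 2. So does the uniform central limit theorem, which holds when the *square root* of the fat-shattering dimension is integrable (Rudelson and Vershynin, 2006).

Our main result is that the correct condition is integrability of the dimension itself. Let $v\ge1$ be non-increasing. Consider all known classes of $[0,1]$-valued paths with fat-shattering dimension at most $v$, and let $\operatorname{cost}(v,\epsilon)$ be the number of runs needed in the worst case. Theorem 2 gives absolute constants $c,C>0$ such that

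$$c\left(\int_0^1v\right)^2\le\liminf_{\epsilon\to0}\epsilon^2\operatorname{cost}(v,\epsilon)\le\limsup_{\epsilon\to0}\epsilon^2\operatorname{cost}(v,\epsilon)\le C\left(\int_0^1v\right)^2,$$

whether or not the integral is finite. Theorem 3 describes the cost for $v(\gamma)$ proportional to $\gamma^{-p}$. It exhibits two regimes, $p=1$ and $1<p<2$, that are absent from the usual MLMC complexity theorem.

The upper bounds rest on a new MLMC theorem in which a level may have to discover some of its design points. Points that can be planned contribute to the cost in proportion to their number, and points that must be discovered contribute at most the square of their number. The lower bounds show that no procedure can avoid the square.

These results have three limitations. Cost means the number of simulation runs, and the other computation in our procedure may be very large. Divergence of the integral implies that some class obeying the bound $v$ is hard, but not that every such class is hard. For $1<p<2$, our bounds differ by a power of $\log\log\epsilon^{-1}$.

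Section 2 presents the method and Section 3 analyzes it. Section 4 contains the lower bound. Section 5 combines the two and gives examples, and Section 6 lists open questions. Appendix A identifies the earlier ideas on which we draw.

## 2 Multi-Level Monte Carlo with Counterexamples

### 2.1 Motivation

Suppose that a sample path has a feature supported on a set of unknown location and unknown small measure $\delta$. A design with far fewer than $1/\delta$ points is likely to miss it. An allocation of effort that is fixed in advance must hedge over all the scales that $\delta$ might have.

An alternative is to make one run at a random input. If the run lands on the feature, we spend about $1/\delta$ further runs to learn the feature and to estimate $1/\delta$ without bias. We then report the feature multiplied by that estimate. The expected cost and the integrated variance are both of order one, whatever $\delta$ may be.

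With $m$ features, this suggests a cost of $m$ and a variance of $m$, and hence a cost of $m^2$ to attain unit variance. The difficulty is that a real-valued path has features of every height, and a discovery at one height changes the approximation everywhere. We need to separate the heights so that their costs add.

### 2.2 The Method

Fix one random number stream, and let $f:\Theta\to[0,1]$ be its sample path. We know that $f$ belongs to a class $\mathcal F$, and a *run* evaluates $f$ at one input. Error is measured in the norm $\|\cdot\|$ of $L_2(\nu)$, where $\nu$ is a known probability measure on $\Theta$.

A *guess* is a pair $(h,U)$, where $h:\Theta\to[0,1]$ is a prediction and $U\subseteq\Theta$ is a set on which the guess abstains. At accuracy $\gamma$, its *error set* is
$$\{\theta\notin U:|h(\theta)-f(\theta)|>\gamma\}.$$
A *counterexample* is a point of the error set together with the value of $f$ there.

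**Definition 1** A $(\gamma,N,m,u)$-*learner* for $(\mathcal F,\nu)$ is a possibly randomized algorithm that makes runs of its own choosing and announces a guess with $\nu(U)\le u$. It does so again whenever it is handed a counterexample to its latest guess. For every $f\in\mathcal F$ and every choice of counterexamples, it makes at most $N$ runs and at most $m$ guesses in total.

For example, interpolating a Lipschitz path on a fine enough grid is a learner with $m=1$ and $u=0$.

The method has levels $\ell=1,\ldots,L$. Level $\ell$ uses a $(2^{-\ell},N_\ell,m_\ell,u_\ell)$-learner, where $N_\ell=t_\ell m_\ell$ for a positive integer $t_\ell$. The levels operate independently. Each guess is tested at independent draws from $\nu$ until a counterexample appears, and only that counterexample is passed to the learner.

At a given level, let $\delta_i$ be the measure of the error set of the $i$th guess, and let $G_i$ be the number of tests needed to refute it. Given the sequence of guesses, the $G_i$ are independent geometric random variables with success probabilities $\delta_i$. This is because the location of a counterexample is independent of the time spent waiting for it. The last guess has $\delta_i=0$ and $G_i=\infty$. These complete histories serve to define our target, and only a small part of them will be simulated.

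Put $K=3L$. For $s=0,\ldots,K$, the *stage-$s$ guess* of level $\ell$ is its first guess with $G_i>t_\ell2^s$. A level *switches* at $s<K$ if this guess is refuted within $t_\ell2^{s+1}$ tests. If $(h,U)$ is the stage-$s$ guess, let $f_s^\ell$ equal $h$ outside $U$ and $f$ on $U$. The values on $U$ are unknown, and we supply them by recursion in Section 3.5.

For the sake of that recursion, we estimate $g^*(\theta)=g(\theta,f(\theta))$, where $g$ is known, $g(\theta,0)=0$, and $g(\theta,\cdot)$ is 1-Lipschitz. The case of direct interest is $g(\theta,y)=y$. Write $g_s^\ell(\theta)=g(\theta,f_s^\ell(\theta))$. Also put $g_s^0=0$ and $g_s^{L+1}=g^*$, with empty error sets. In every case, $|g_s^\ell-g^*|\le2^{-\ell}$ outside the corresponding error set.

Let $[z]_\ell$ denote $z$ truncated to the interval $[-3\cdot2^{-\ell},\,3\cdot2^{-\ell}]$, and define

$$H_s=\sum_{\ell=1}^{L+1}\big[g_s^\ell-g_s^{\ell-1}\big]_\ell.$$

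Outside the stage-$s$ error sets, no truncation occurs and $H_s=g^*$. We pass from $H_s$ to $H_{s+1}$ by advancing levels $1,\ldots,L$ in turn. Advancing level $\ell$ changes the sum by

$$\Delta_s^\ell=\chi(g_{s+1}^\ell)-\chi(g_s^\ell),\qquad\text{where}\quad\chi(z)=\big[z-g_{s+1}^{\ell-1}\big]_\ell+\big[g_s^{\ell+1}-z\big]_{\ell+1}.\tag{1}$$

Therefore

$$H_K=\sum_{\ell=1}^LT_\ell+\big[g^*-g_0^L\big]_{L+1},\qquad\text{where}\quad T_\ell=\big[g_0^\ell-g_0^{\ell-1}\big]_\ell+\sum_{s=0}^{K-1}\Delta_s^\ell.\tag{2}$$

Equation (1) separates the heights. The increment $\Delta_s^\ell$ involves only three levels, is bounded by $9\cdot2^{-\ell}$, and is zero unless level $\ell$ switches at $s$. It also vanishes outside the error sets of the four guesses involved, because there $z$ cancels from $\chi(z)$.

For $\ell<L$, the following procedure produces an estimator $X_\ell$ of the refinement $T_\ell$. Write $t=t_\ell$.

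1. **Initialization** Bring levels $\ell-1$, $\ell$, and $\ell+1$ to stage 0. Set $X_\ell=[g_0^\ell-g_0^{\ell-1}]_\ell$ and $D=t$.
2. **Branching** Make runs at $D$ fresh draws from $\nu$, and count the number $k$ that fall in the error set of the current level-$\ell$ guess. If $k=0$, stop. Otherwise, make further fresh runs until $k$ more have fallen in that set, and replace $D$ by the number of these further runs. None of the runs in this step counts as a test or is shown to a learner.
3. **Testing** Resume testing the current level-$\ell$ guess. If it passes $t2^K$ tests in all, stop. Otherwise, let $s$ be the stage at which the level switches.
4. **Roulette** If $D<t2^s$, then set $D=t2^s$ with probability $D/(t2^s)$, and stop otherwise.
5. **Update** Bring the three levels to stage $s+1$, add $(D/t)\Delta_s^\ell$ to $X_\ell$, and go to Step 2.

Step 2 is what allows the procedure to pursue an error set without knowing its size.

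## 3 Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 3.1 Stochastic Simulation Metamodeling

The simulation output is a measurable random field $Y:\Theta\times\Omega\to[0,1]$. A *procedure* has access to independent streams $\omega^1,\omega^2,\ldots$. In each run, it chooses an input $\theta$ and an index $i$ and observes $Y(\theta,\omega^i)$. Its choices may be randomized, may depend on all earlier observations, and may return to earlier streams. It eventually stops and reports a metamodel $\hat\mu$. Its cost is the expected number of runs, and its mean integrated squared error is
$$\mathrm{MISE}=\mathbb E\|\hat\mu-\mu\|^2.$$

**Assumption 1** Almost surely, $Y(\cdot,\omega)$ belongs to a known class $\mathcal F$ of functions from $\Theta$ to $[0,1]$.

We take $\Theta$ to be a standard Borel space and $\mathcal F$ to be a jointly Borel family indexed by another such space. The sets defined below by the existence of members of $\mathcal F$ are then universally measurable. All algorithms are understood to depend measurably on their data.

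Let $\operatorname{cost}(\mathcal F,\nu,\epsilon)$ be the infimum of the numbers $n$ for which some procedure has cost at most $n$ and MISE at most $\epsilon^2$ for every $Y$ satisfying Assumption 1. The problem is *easy* if this is $\mathcal O(\epsilon^{-2})$.

### 3.2 Simulation Output

A class *$\gamma$-shatters* the pairs $(\theta_1,r_1),\ldots,(\theta_k,r_k)$ if, for every $I\subseteq\{1,\ldots,k\}$, it has a member $f$ with $f(\theta_i)\ge r_i+\gamma$ for $i\in I$ and $f(\theta_i)\le r_i$ for $i\notin I$. The inputs $\theta_i$ are then necessarily distinct. The *fat-shattering dimension* $\operatorname{fat}_{\mathcal F}(\gamma)$ is the largest such $k$ (Kearns and Schapire, 1994).

A *profile* is a non-increasing function $v:(0,1]\to[1,\infty)$. We define

$$\operatorname{cost}(v,\epsilon)=\sup\big\{\operatorname{cost}(\mathcal F,\nu,\epsilon):\operatorname{fat}_{\mathcal F}\le v\big\},$$

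where the supremum is over all $\Theta$, $\nu$, and $\mathcal F$.

A bound on the fat-shattering dimension yields a learner.

**Proposition 1** Let $\gamma=2^{-\ell}$, $u\in(0,1)$, and $\eta\in(0,1/2)$. Put $W=\operatorname{fat}_{\mathcal F}(\gamma/2)\log(4/(\gamma\eta u))$. For every $\nu$, there is a $(\gamma,N,m,u)$-learner with
$$N\le\frac W\eta\qquad\text{and}\qquad m\le1+\frac W{\log(1/(2\eta))}.$$

*Proof.* Let $w=\gamma/2$ and $\lambda=1/(\eta u)$. Divide $[0,1]$ into bins of length $w$, numbered in order. For $\mathcal V\subseteq\mathcal F$, let $\mathcal V_{\theta,b}$ consist of the members of $\mathcal V$ whose value at $\theta$ is in bin $b$.

Give $\Theta\times\{w,2w,\ldots,1\}$ the product of $\lambda\nu$ and counting measure. Let $\Lambda$ be the measure on finite tuples of such pairs that equals the $k$-fold product measure on $k$-tuples. In particular, the empty tuple has mass 1. Let $\Phi(\mathcal V)$ be the $\Lambda$-measure of the tuples that $\mathcal V$ $w$-shatters. For non-empty $\mathcal V$,

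$$1\le\Phi(\mathcal V)\le\sum_{k=0}^{\operatorname{fat}_{\mathcal F}(w)}(\lambda/w)^k\le e^W.\tag{3}$$

Let $\Psi(\theta)$ be the measure of the tuples that remain $w$-shattered by $\mathcal V$ when some pair $(\theta,r)$ is appended. Then $\lambda\int\Psi\,\mathrm d\nu\le\Phi(\mathcal V)$. If $|b-b'|\ge2$, every tuple shattered by both $\mathcal V_{\theta,b}$ and $\mathcal V_{\theta,b'}$ is of this kind, with $r$ the upper end of the lower bin. Hence

$$\Phi(\mathcal V_{\theta,b})+\Phi(\mathcal V_{\theta,b'})\le\Phi(\mathcal V)+\Psi(\theta)\qquad\text{if }|b-b'|\ge2.\tag{4}$$

The learner starts with $\mathcal V=\mathcal F$. Whenever it sees that $f(\theta)$ is in bin $b$, it replaces $\mathcal V$ by $\mathcal V_{\theta,b}$, so $f$ always remains in $\mathcal V$. Call $\theta$ *informative* if
$$\max_b\Phi(\mathcal V_{\theta,b})\le(1-\eta)\Phi(\mathcal V).$$
While the informative inputs have positive measure, the learner draws one of them according to $\nu$ and makes a run there. By (3), it makes at most $W/\eta$ such runs.

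When the informative inputs form a null set, the learner announces a guess. It takes $h(\theta)$ to be the midpoint of the first bin $b$ that maximizes $\Phi(\mathcal V_{\theta,b})$. It abstains on the informative inputs and on $\{\Psi>\eta\Phi(\mathcal V)\}$. Markov's inequality gives $\nu(U)\le1/(\lambda\eta)=u$.

At a counterexample $\theta$, the bin $b'$ of $f(\theta)$ satisfies $|b-b'|\ge2$. By (4), $\Phi(\mathcal V_{\theta,b'})\le2\eta\Phi(\mathcal V)$. By (3), there can be at most $W/\log(1/(2\eta))$ counterexamples. $\square$

The rest of Section 3 uses only Assumption 1 and the following assumption.

**Assumption 2** The positive integers $m_\ell$ and $t_\ell$ are non-decreasing in $\ell=1,\ldots,L+1$, and $t_\ell\ge K\log(1+m_\ell/K)$. For each $\ell\le L$ and every probability measure on $\Theta$, the class $\mathcal F$ has a $(2^{-\ell},N_\ell,m_\ell,u_\ell)$-learner, where $N_\ell=t_\ell m_\ell$ and $\sqrt{u_\ell}=2^{-\ell-6}/m_{\ell+1}$.

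The condition on $t_\ell$ holds whenever $t_\ell\ge m_\ell$. This is the source of the square mentioned in Section 2.1.

### 3.3 Bias

Until Theorem 1, the path $f$ is fixed and expectations refer to the randomness of the method. For each level, let

$$b_s^\ell=\max\{\delta_i:G_i>t_\ell2^s\},$$

and put $b_s^0=b_s^{L+1}=0$. This quantity is non-increasing in $s$ and bounds the measure of the stage-$s$ error set. Define

$$R_s^\ell=\sum_{r=s}^{K-1}\big(b_r^{\ell-1}+b_r^\ell+b_r^{\ell+1}\big)^{1/2}.$$

The properties of the increments listed after Equation (2) imply

$$\Big\|\sum_{r=s}^{K-1}\Delta_r^\ell\Big\|\le C2^{-\ell}R_s^\ell.\tag{5}$$

**Lemma 1** Under Assumption 2, $\sum_{s=0}^K2^s\,\mathbb E[b_s^\ell]\le C$ and $\sum_{s=0}^{K-1}2^s\,\mathbb E[(R_s^\ell)^2]\le C$ for each $\ell\le L$.

*Proof.* Condition on the guesses and put $x_{is}=t_\ell2^s\delta_i$. The event $G_i>t_\ell2^s$ has probability at most $e^{-x_{is}}$. For any $A\ge0$,

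$$t_\ell2^sb_s^\ell\le A+\sum_ix_{is}\,1\{x_{is}>A,\ G_i>t_\ell2^s\}.$$

The sum $\sum_sx_{is}e^{-x_{is}/2}$ is bounded by an absolute constant, because $x_{is}$ doubles with $s$. Thus

$$t_\ell\sum_{s=0}^K2^s\,\mathbb E[b_s^\ell]\le(K+1)A+Cm_\ell e^{-A/2}.$$

Take $A=2\log(1+m_\ell/K)$. Since $y/(1+y)\le\log(1+y)$, the right side is at most $CK\log(1+m_\ell/K)\le Ct_\ell$. This proves the first claim.

For the second, write
$$2^{s/2}R_s^\ell=\sum_{r\ge s}2^{-(r-s)/2}\big(2^r(b_r^{\ell-1}+b_r^\ell+b_r^{\ell+1})\big)^{1/2}.$$
Convolution with a summable sequence is bounded on square-summable sequences, so the second claim follows from the first. $\square$

**Proposition 2** Under Assumption 2, $\mathbb E\|T_\ell\|^2\le C4^{-\ell}$ for $\ell\le L$, and
$$\Big\|\sum_{\ell<L}\mathbb E[T_\ell]-g^*\Big\|\le C2^{-L}.$$

*Proof.* The first claim follows from (5) with $s=0$ and Lemma 1. The function $H_K-g^*$ is bounded by 4 and vanishes outside the stage-$K$ error sets. By Lemma 1,
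$$\mathbb E\|H_K-g^*\|^2\le CL2^{-K}\le C4^{-L}.$$
In Equation (2), both $T_L$ and the last term have expected norm at most $C2^{-L}$. The second claim follows. $\square$

### 3.4 Variance

**Proposition 3** Under Assumption 2, for $\ell<L$ we have $\mathbb E[X_\ell]=\mathbb E[T_\ell]$ and $\mathbb E\|X_\ell\|^2\le C4^{-\ell}$. The expected number of runs in Steps 1–5 is at most $CN_{\ell+1}$.

*Proof.* Let $\mathcal G$ be generated by the complete histories of the levels. Given $\mathcal G$, let $s_1<s_2<\cdots$ be the stages at which level $\ell$ switches. There are fewer than $m_\ell$ of them. Let $D_0=t$, and let $D_j$ be the value of $D$ after the $j$th execution of Step 4, or zero if the procedure has stopped by then. Write $\delta(s)$ for the measure of the stage-$s$ error set of level $\ell$. It is positive if the level switches at $s$.

**Mean.** Suppose that Step 2 is applied to an error set of measure $\delta>0$. The count $k$ is binomial with mean $D\delta$, and the new value $D'$ is a sum of $k$ geometric random variables with mean $1/\delta$. Thus $D'$ has mean $D$ and variance $2D(1-\delta)/\delta$. Step 4 preserves the mean and adds variance at most $D't2^s$. Consequently, given $\mathcal G$, the sequence $(D_j)$ is a martingale with mean $t$, and

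$$\mathbb E\big[(D_j-D_{j-1})^2\mid\mathcal G\big]\le t\left(\frac2{\delta(s_j)}+t2^{s_j}\right).$$

Summation by parts gives

$$X_\ell-T_\ell=\sum_j\left(\frac{D_j}t-1\right)\Delta_{s_j}^\ell=\sum_j\frac{D_j-D_{j-1}}t\sum_{r\ge s_j}\Delta_r^\ell.$$

In particular, $\mathbb E[X_\ell\mid\mathcal G]=T_\ell$.

**Variance.** By orthogonality of martingale differences and (5),

$$\mathbb E\|X_\ell-T_\ell\|^2\le C4^{-\ell}\sum_{s=0}^{K-1}\mathbb E\left[\left(\frac2{t\,\delta(s)}+2^s\right)(R_s^\ell)^2;\ \text{switch at }s\right].\tag{6}$$

We claim that

$$\mathbb E\left[\frac{(R_s^\ell)^2}{\delta(s)};\ \text{switch at }s\right]\le t2^s\,\mathbb E\big[(R_s^\ell)^2\big].\tag{7}$$

Fix $i$. Condition on all the guesses, on all the waiting times except $G_i$ at level $\ell$, and on the event that guess $i$ is the stage-$s$ guess. The only remaining constraint on $G_i$ is $G_i>t2^s$. A switch occurs exactly when $G_i\le t2^{s+1}$, which has conditional probability at most $t2^s\delta_i$.

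Moreover, $R_s^\ell$ is a non-decreasing function of $G_i$ and is constant on $(t2^s,t2^{s+1}]$. It therefore takes its smallest possible value when a switch occurs. This proves (7) conditionally, and summing over $i$ proves the claim. Equations (6) and (7), Lemma 1, and Proposition 2 now give $\mathbb E\|X_\ell\|^2\le C4^{-\ell}$.

**Cost.** The learners' own runs and the tests in Step 1 number at most $6N_{\ell+1}$. There are at most $m_\ell$ rounds of Steps 2–5, and the expected cost of Step 2 in each round is at most $2t$.

Given $\mathcal G$, Step 3 is reached for guess $i$ with probability at most $\mathbb E[k\mid\mathcal G]\le t\delta_i$, and it then costs at most $G_i$. Given the guesses, $\delta_iG_i$ has mean 1 when $\delta_i>0$. The total expected cost of Step 3 is therefore at most $tm_\ell$.

Step 5 is reached at stage $s_j$ only if $D_j\ge t2^{s_j}$. Given $\mathcal G$, this has probability at most $2^{-s_j}$. The step then requires at most $t_{\ell+1}2^{s_j+1}$ tests for each of the three current guesses and for each new guess. Over all rounds, at most $3m_\ell+3m_{\ell+1}$ guesses are charged in this way. The total expected cost of these tests is at most $12N_{\ell+1}$. $\square$

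### 3.5 Computational Complexity

It remains to supply the values of $f$ on the sets where the guesses abstain. Define

$$\Gamma=\sum_{\ell=1}^L2^{-\ell}\sqrt{N_\ell}.$$

**Proposition 4** Under Assumption 2, for every $\nu$, $g$, and $\tau>0$, there is an algorithm with the following property. For every $f\in\mathcal F$, its expected number of runs is at most $C\tau\Gamma$, and its output has the form $Z=g^*+\xi+\zeta$, where

$$\mathbb E[\xi]=0,\qquad\mathbb E\|\xi\|^2\le C\Gamma/\tau,\qquad\mathbb E\|\zeta\|\le C2^{-L}.$$

*Proof.* For each $\ell<L$, generate a Poisson number of independent copies of $X_\ell$, with mean $M_\ell=\tau2^{-\ell}/\sqrt{N_{\ell+1}}$. Divide their sum by $M_\ell$, and add over $\ell$ to obtain $X$. By Propositions 2 and 3, there is an absolute constant $C_1$ such that this costs at most $C_1\tau\Gamma$ and

$$\mathbb E\|X-\mathbb EX\|^2\le C_1\Gamma/\tau,\qquad\|\mathbb EX-g^*\|\le C_12^{-L}.$$

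In the formula for $X(\theta)$, substitute a variable $y$ for $f(\theta)$ wherever a guess abstains. This gives a function $\Xi(\theta,y)$ that is known once the runs have been made, and $X(\theta)=\Xi(\theta,f(\theta))$.

Truncation and $g(\theta,\cdot)$ are 1-Lipschitz. Hence $\Xi(\theta,\cdot)$ has a known Lipschitz constant $a(\theta)$, where $a$ is a weighted sum of indicators of abstention sets. In one copy of $X_\ell$, the initial term contributes at most two indicators. The $j$th increment contributes at most eight, each with a weight $D_j/t$ whose mean given $\mathcal G$ is 1. Each of these indicators has norm at most $2^{-\ell-5}/m_\ell$. Therefore $A=\|a\|$ satisfies

$$\mathbb E[A]\le\sum_{\ell\ge1}8m_\ell\,\frac{2^{-\ell-5}}{m_\ell}=\frac14.$$

We construct algorithms of depth $r=0,1,\ldots$ for all $\nu$, $g$, and $\tau$ simultaneously. The algorithm of depth $r$ will have cost at most $2C_1\tau\Gamma$ and satisfy

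$$\mathbb E[\xi]=0,\qquad\mathbb E\|\xi\|^2\le2C_1\Gamma/\tau,\qquad\mathbb E\|\zeta\|\le2C_12^{-L}+4^{-r}.$$

At depth 0, return $Z=0$, with $\xi=0$ and $\zeta=-g^*$.

At depth $r+1$, first generate $\Xi$. If $A=0$, return $\Xi(\cdot,0)$, which equals $X$ almost everywhere. Otherwise, apply the algorithm of depth $r$ with

$$\mathrm d\nu'=\frac{a^2}{A^2}\,\mathrm d\nu,\qquad g'(\theta,y)=\frac{\Xi(\theta,y)-\Xi(\theta,0)}{a(\theta)},\qquad\tau'=A\tau,$$

where $g'=0$ on $\{a=0\}$. If its output is $Z'$, with errors $\xi'$ and $\zeta'$, return

$$Z=\Xi(\cdot,0)+aZ'=X+a\xi'+a\zeta'.$$

Take $\xi=X-\mathbb EX+a\xi'$ and $\zeta=\mathbb EX-g^*+a\zeta'$. The term $a\xi'$ has conditional mean zero given the runs that produced $\Xi$. Also, $\|a\phi\|_{L_2(\nu)}=A\|\phi\|_{L_2(\nu')}$ for any $\phi$. The recursive call thus contributes at most $\mathbb E[A]\le1/4$ times each of the depth-$r$ bounds on the cost, on $\mathbb E\|\xi\|^2$, and on $\mathbb E\|\zeta\|$. This completes the induction, and depth $L$ proves the proposition. $\square$

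**Theorem 1** Under Assumptions 1 and 2, there is a procedure with MISE at most $C4^{-L}$ and cost at most

$$C\,4^L\left(\sum_{\ell=1}^L2^{-\ell}\sqrt{t_\ell m_\ell}\right)^2.$$

*Proof.* Apply Proposition 4, with $g(\theta,y)=y$ and $\tau=\Gamma$, to each of $4^L$ independent streams, and average the outputs. The cost is at most $C4^L\Gamma^2$. The average $\bar Z$ satisfies $\mathbb E\|\bar Z-\mu\|\le\sigma$, where $\sigma=C2^{-L}$.

To control the second moment, generate five independent copies of $\bar Z$. Report the copy that is the center of the smallest ball containing three copies. If three copies are within $x$ of $\mu$, then that ball has radius at most $2x$ and contains one of those three, so the error is at most $3x$. By Markov's inequality, this fails with probability at most $10(\sigma/x)^3$. Integrating the tail bound gives $\mathrm{MISE}\le C\sigma^2$. $\square$

**Remark 1** For bounded paths on $[0,1]^d$ with a known Lipschitz constant, grids give $m_\ell=1$ and $t_\ell=\mathcal O(2^{d\ell})$. Theorem 1 then reduces to the three rates of Rosenbaum and Staum (2015).

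## 4 A Lower Bound

We construct a model with $J$ hidden features of heights $a_1,\ldots,a_J\in[0,1]$. Each feature is a line in a finite plane. One point reveals little about the line, and finding a second point is expensive. The planes have very different sizes, so the effort spent on one line does little for the others.

### 4.1 The Simulation Model

Let $\kappa$ be the least power of two with $\kappa\ge40J$. Put $q_j=\kappa^{J+7+j}$ and $Q=q_1$, so that $\kappa^8\le Q$ and $q_J\le Q^2$. Let $P_j$ be the affine plane over the field with $q_j$ elements. By a *line* we mean a non-vertical line. There are $q_j^2$ lines, each point is on $q_j$ of them, and two distinct points share at most one.

Let $\Theta$ have $Q^{13}$ elements, with $\nu$ uniform. Each input $\theta$ has a label $z_j(\theta)\in P_j$ for each $j$, to be chosen in Lemma 2. Let $\mathcal F$ consist of the zero function and all functions

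$$f(\theta)=\max_{j\le J}a_j\,1\{z_j(\theta)\in A_j\},\tag{8}$$

where $A_j$ is a line of $P_j$. Group the lines of $P_j$ into $q_j^2/2$ pairs $(A_{ji}^+,A_{ji}^-)$ of parallel lines, and define

$$\phi_{ji}(\theta)=\sqrt{q_j}\,\big(1\{z_j(\theta)\in A_{ji}^+\}-1\{z_j(\theta)\in A_{ji}^-\}\big).$$

**Lemma 2** The labels can be chosen so that the Gram matrix of the $\phi_{ji}$ in $L_2(\nu)$ has all its eigenvalues in $[1,3]$, and
$$\operatorname{fat}_{\mathcal F}(\gamma)\le40\,\#\{j:a_j\ge\gamma\}\qquad\text{for all }\gamma>0.$$

*Proof.* Choose all the labels independently and uniformly.

The expected Gram matrix is $2I$. Indeed, functions from different planes are independent with mean zero. In one plane, different pairs with the same slope are disjoint. For pairs with different slopes, the contributions of the four intersection points cancel.

The Gram matrix has at most $Q^8$ entries, each with variance at most $Q^4/Q^{13}$. With probability at least $1-1/Q$, it is therefore within 1 of $2I$ in Frobenius norm, which gives the first claim.

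A *$j$-circuit* is a pair of inputs with equal labels in $P_j$, or a triple whose labels in $P_j$ are distinct and lie on a line. For $S\subseteq\Theta$, let $B_j(S)$ be the union of the $j$-circuits contained in $S$. We claim that, with probability at least $1-2/Q$,

$$\sum_j|B_j(S)|\le84|S|\qquad\text{whenever }|S|\le40J.\tag{9}$$

Suppose that (9) fails for a set of size $k$. Covering each $B_j(S)$ greedily gives a list of $28k$ circuits, each containing an input that is in no earlier circuit of the same plane. For a fixed list, condition on all the labels except the new label in the last circuit. The last circuit then has probability at most $1/Q$. By induction, the whole list has probability at most $Q^{-28k}$.

Since $Jk^3\le\kappa^4\le Q^{1/2}$, the probability of a failure at size $k$ is at most
$$Q^{13k}(Jk^3/Q)^{28k}\le Q^{-k}.$$
Summing over $k$ proves the claim. Fix labels for which both (9) and the bound on the Gram matrix hold.

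Let $J'=\#\{j:a_j\ge\gamma\}$. If $J'=0$, no input is $\gamma$-shattered. Otherwise, suppose that a set $S$ of $40J'$ inputs is $\gamma$-shattered with thresholds $r(\theta)$. These thresholds must be non-negative. Every non-empty subset of $S$ then has the form

$$\bigcup_{j:\,a_j\ge\gamma}\big\{\theta\in S:z_j(\theta)\in A_j,\ a_j\ge r(\theta)+\gamma\big\}.$$

A line contains the labels of at most two inputs in $S\setminus B_j(S)$. Lines cut out at most $(1+|B_j(S)|)^2$ subsets of $B_j(S)$, counting the empty set. Each subset of $S$ is thus determined by one such subset for each of $J'$ planes and by a set of at most $2J'$ further inputs. By (9) and the inequality of arithmetic and geometric means,

$$2^{40J'}\le(1+84\cdot40)^{2J'}(20e)^{2J'}.$$

This is false, because $3361\cdot20e<2^{20}$. $\square$

The law of the output depends on a vector $x$ with coordinates $x_{ji}\in[-1/2,1/2]$. In each stream, the lines $A_1,\ldots,A_J$ in (8) are independent, with

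$$\mathbb P_x(A_j=A_{ji}^\pm)=(1\pm x_{ji})/q_j^2.$$

Write $\mu_x$ for the resulting response surface.

### 4.2 Information and Cost

In the analysis, we let each run reveal all $J$ indicators $1\{z_j(\theta)\in A_j\}$, which determine its output. When the procedure stops, let $\mathcal C_{\omega j}$ be the set of lines of $P_j$ that are consistent with the indicators seen in stream $\omega$. Define

$$\mathcal I=\sum_{\omega\text{ used}}\ \sum_{j=1}^J\frac{q_j}{|\mathcal C_{\omega j}|}.$$

The following bound has no factor of $J$, even though every run probes all $J$ planes.

**Lemma 3** If a procedure has cost at most $n$ under $\mathbb P_x$, then $\mathbb E_x[\mathcal I]\le47n$.

*Proof.* Fix $j$ and write $q=q_j$. Number the runs within each stream, and call a run *early* if its number is at most $q/2$. Call it a *hit* if its label lies on $A_j$ and has not been probed before in that stream.

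After at most $q/2$ runs with no hit, at least $q^2/2$ lines are consistent, and a new label lies on at most $q$ of them. After at most $q/2$ runs with exactly one hit, at least $q/2$ lines are consistent, and a new label lies on at most one of them.

Given the entire past, $A_j$ has its original law conditioned on being consistent. The probabilities of any two lines differ by a factor of at most 3. Thus an early run in a stream with at most one previous hit is a hit with conditional probability at most $6/q$.

Let $F_j$ and $S_j$ be the total numbers of early first hits and early second hits. Let $Z_j$ be the number of early runs made after the first hit of their stream. We have shown that

$$q_j\,\mathbb E_x[F_j]\le6n\qquad\text{and}\qquad q_j\,\mathbb E_x[S_j]\le6\,\mathbb E_x[Z_j].$$

Of the runs counted by $Z_j$, at most $F_jq_j/J$ have number at most $q_j/J$. The others have numbers in $(q_j/J,\,q_j/2]$, and these intervals are disjoint for different $j$. Therefore

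$$\sum_j\mathbb E_x[Z_j]\le6n+n\qquad\text{and}\qquad\sum_jq_j\,\mathbb E_x[S_j]\le42n.$$

Now consider a stream with $T\ge1$ runs. The planes with $q_j<2T$ contribute at most $\sum_{q_j<2T}q_j\le4T$ to $\mathcal I$. For any other plane, all the runs are early. That plane contributes at most $2/q_j$ if there is no hit, at most 2 if there is one hit, and at most $q_j$ otherwise. Hence

$$\mathbb E_x[\mathcal I]\le4n+\sum_j\frac{2n+12n}{q_j}+42n\le47n.\qquad\square$$

**Proposition 5** For the class in Lemma 2,
$$\operatorname{cost}(\mathcal F,\nu,\epsilon)\ge10^{-4}\Big(\sum_{j=1}^Ja_j\Big)^2\epsilon^{-2}-(80J)^{27J}.$$

*Proof.* Consider a procedure with cost at most $n$ and MISE at most $\epsilon^2$ for every $x$. Give the $x_{ji}$ independent priors with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. Expectations now include the prior.

Given the observations and the procedure's own randomness, the posterior density $\rho$ is proportional to the prior density times $\prod_{\omega,j}\mathbb P_x(A_j\in\mathcal C_{\omega j})$. Let $\partial_{ji}$ denote differentiation with respect to $x_{ji}$, and put

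$$\sigma_{ji}=\partial_{ji}\log\rho,\qquad e_{ji}=\langle\hat\mu-\mu_x,\phi_{ji}\rangle.$$

Both $\rho$ and $\partial_{ji}\rho$ vanish at $x_{ji}=\pm1/2$. Integration by parts gives

$$\mathbb E[e_{ji}\sigma_{ji}]=\mathbb E\langle\partial_{ji}\mu_x,\phi_{ji}\rangle,\qquad\mathbb E[\sigma_{ji}^2]=\mathbb E[-\partial_{ji}^2\log\rho].\tag{10}$$

We bound the first quantity from below. Let $p_j(\theta)=\mathbb P_x(z_j(\theta)\in A_j)$, which is at most $3/(2q_j)$. Then $\partial_{ji}p_j=q_j^{-5/2}\phi_{ji}$. The derivative of $\mu_x(\theta)$ with respect to $p_j(\theta)$ is at least $a_j$ times the probability that no other line covers $\theta$, so it is at least $a_j/2$. Because $\|\phi_{ji}\|^2\ge1$,

$$\sum_{j,i}\sqrt{q_j}\,\mathbb E[e_{ji}\sigma_{ji}]\ge\sum_j\frac{q_j^2}2\cdot\frac{a_j}{2q_j^2}=\frac14\sum_ja_j.\tag{11}$$

Next we bound the second quantity from above. The prior contributes $4\pi^2$ to it. Each factor $\mathbb P_x(A_j\in\mathcal C)$ is affine in $x_{ji}$ and is at least $|\mathcal C|/(2q_j^2)$. It contributes at most $4/|\mathcal C|^2$ if $\mathcal C$ contains exactly one line of pair $i$, and nothing otherwise. Its total contribution over $i$ is thus at most $4/|\mathcal C|$. By Lemma 3,

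$$\sum_{j,i}q_j\,\mathbb E[\sigma_{ji}^2]\le4\,\mathbb E[\mathcal I]+2\pi^2\sum_jq_j^3\le188n+40q_J^3.$$

The bound on the Gram matrix gives $\sum_{j,i}\mathbb E[e_{ji}^2]\le3\epsilon^2$. Applying the Cauchy–Schwarz inequality to (11), we obtain

$$\Big(\sum_ja_j\Big)^2\le48\epsilon^2(188n+40q_J^3)\le10^4\epsilon^2(n+q_J^3).$$

Finally, $q_J^3=\kappa^{6J+21}\le(80J)^{27J}$. $\square$

## 5 Easy and Hard Problems

### 5.1 Results

Let $J_\epsilon=\log\epsilon^{-1}/\log\log\epsilon^{-1}$.

**Theorem 2** There are absolute constants $c,C,\epsilon_0>0$ such that, for every profile $v$ and every $\epsilon\le\epsilon_0$,

$$c\left(\int_0^1\min\{v(\gamma),J_\epsilon\}\,\mathrm d\gamma\right)^2\le\epsilon^2\operatorname{cost}(v,\epsilon)\le C\left(\int_0^1v(\gamma)\,\mathrm d\gamma\right)^2.$$

If $\int_0^1v=\infty$, there is a single class $\mathcal F$ on $\Theta=[0,1]$ with $\operatorname{fat}_{\mathcal F}\le v$ such that $\epsilon^2\operatorname{cost}(\mathcal F,\nu,\epsilon)\to\infty$ for Lebesgue measure $\nu$. Thus all problems with $\operatorname{fat}_{\mathcal F}\le v$ are easy if and only if $v$ is integrable.

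*Proof.* **Upper bound.** Suppose that $(V_\ell)$ is a non-decreasing sequence of integers with

$$V_\ell\ge\max\{2,\ 2^{\ell/2},\ v(2^{-\ell-1})\}\qquad\text{and}\qquad V_{\ell+1}\le V_\ell^3.\tag{12}$$

Fix $\beta\in(0,1]$, and let $m_\ell=BV_\ell$ for an integer $B$ to be chosen. Apply Proposition 1 with $\eta=V_\ell^{-\beta/2}/2$ and with $u_\ell$ as in Assumption 2. By (12), $W\le30V_\ell\log(BV_\ell)$. The number of guesses is at most
$$1+60V_\ell(1+\log_2B)/\beta,$$
which is at most $m_\ell$ if $B$ is large enough, depending only on $\beta$. The number of runs is at most $C_\beta V_\ell^\beta m_\ell$, where $C_\beta$ denotes a constant depending only on $\beta$.

Assumption 2 therefore holds with $t_\ell=\lceil C_\beta V_\ell^\beta+K\log(1+m_\ell/K)\rceil$. Take $L=\lceil\log_2(C/\epsilon)\rceil$. Theorem 1 gives

$$\epsilon\sqrt{\operatorname{cost}(v,\epsilon)}\le C_\beta\sum_{\ell=1}^L2^{-\ell}\left(V_\ell^{(1+\beta)/2}+\sqrt{V_\ell K\log(1+V_\ell/K)}\right).\tag{13}$$

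With $\beta=1$, the right side is at most $C\sum_\ell2^{-\ell}V_\ell$. If $v$ is integrable, choose

$$V_\ell=\Big\lceil2^{\ell/2}+\sum_{j\ge\ell}4^{\ell-j}v(2^{-j-1})\Big\rceil.$$

This sequence is non-decreasing and has $V_{\ell+1}\le4V_\ell$, so it satisfies (12). Interchanging sums and using $v\ge1$, we get

$$\sum_\ell2^{-\ell}V_\ell\le C+2\sum_j2^{-j}v(2^{-j-1})\le C\int_0^1v.$$

**Lower bound.** Let $a_j=\frac12\sup\{\gamma:v(\gamma)\ge40j\}$, or zero if that set is empty. If $a_j\ge\gamma$, then $v(\gamma)\ge40j$. By Lemma 2, the class of Section 4 satisfies $\operatorname{fat}_{\mathcal F}\le v$ for every $J$. Writing $I_J=\int_0^1\min\{v,J\}$, we have

$$2\sum_{j\le J}a_j=\int_0^1\min\{\lfloor v/40\rfloor,J\}\ge\frac{I_J}{40}-1.$$

Take $J=\lfloor J_\epsilon/27\rfloor$, so that $(80J)^{27J}\le\epsilon^{-1}$ for small $\epsilon$. If $I_J\ge80$, Proposition 5 gives a cost of at least $cI_J^2\epsilon^{-2}$. If $I_J<80$, the same bound holds because estimating a Bernoulli mean on a one-point domain already costs $c\epsilon^{-2}$. Replacing $J$ by $J_\epsilon$ changes only the constant.

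**A single hard class.** If $\int_0^1v=\infty$, then $\sum_ja_j=\infty$. Choose $J_k$ so that $2^{-k}(\sum_{j\le J_k}a_j)^2\to\infty$. Represent the $k$th model by step functions on an interval of length $2^{-k}$, using disjoint intervals in $[0,1]$. Extend its paths by zero, and let $\mathcal F$ be the union of these classes.

Some path must be positive at every input of a shattered set, so such a set lies in a single interval. Hence $\operatorname{fat}_{\mathcal F}\le v$. By Proposition 5, for every $k$,

$$\liminf_{\epsilon\to0}\epsilon^2\operatorname{cost}(\mathcal F,\nu,\epsilon)\ge10^{-4}\,2^{-k}\Big(\sum_{j\le J_k}a_j\Big)^2.\qquad\square$$

**Theorem 3** Let $v(\gamma)=v_0\gamma^{-p}$, where $v_0\ge1$ and $p\ge0$. As $\epsilon\to0$, with constants depending on $v_0$ and $p$, the quantity $\operatorname{cost}(v,\epsilon)$ is

- of order $\epsilon^{-2}$ if $p<1$,
- of order $\epsilon^{-2}(\log\log\epsilon^{-1})^2$ if $p=1$,
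- between $c\,\epsilon^{-2}J_\epsilon^{2-2/p}$ and $C\epsilon^{-2}(\log\epsilon^{-1})^{2-2/p}$ if $1<p<2$, and
- $\epsilon^{-p+o(1)}$ if $p\ge2$.

*Proof.* Theorem 2 gives the case $p<1$. It also gives the lower bounds for $1\le p<2$, because $\int_0^1\min\{\gamma^{-p},J\}\,\mathrm d\gamma$ equals $1+\log J$ when $p=1$ and is at least $J^{1-1/p}$ when $p>1$.

For the remaining upper bounds, use (13) with $V_\ell=\lceil v_02^{p(\ell+1)}\rceil$. If $1\le p<2$, choose $\beta$ so that $p(1+\beta)<2$. The first terms in (13) then have a bounded sum.

For the second terms, split the sum where $V_\ell$ passes $K$. The levels with $V_\ell\le K$ contribute at most $\sum_{V_\ell\le K}2^{-\ell}V_\ell$. This is $\mathcal O(\log K)$ if $p=1$ and $\mathcal O(K^{1-1/p})$ if $p>1$. The $k$th level beyond the split contributes $\mathcal O(K^{1-1/p}\sqrt k\,2^{-(1-p/2)k})$, which is summable in $k$. Since $K=\mathcal O(\log\epsilon^{-1})$, the claimed bounds follow.

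If $p\ge2$, then (13) gives $\epsilon^{-p(1+\beta)}$ times a power of $\log\epsilon^{-1}$, for every $\beta\in(0,1]$. For the lower bound, let $\mathcal F$ consist of all functions from $k=\lfloor(4\epsilon)^{-p}\rfloor$ equally weighted inputs to $\{0,4\epsilon\}$. Let the output be deterministic, with its path chosen uniformly from $\mathcal F$. A procedure with cost at most $k/2$ leaves at least half of the inputs unseen on average, so its average MISE is at least $2\epsilon^2$. $\square$

**Remark 2** The cost of metamodeling can far exceed both the cost of estimating one mean and the cost of approximating one path. For a large constant profile $v=V$, the hard paths take only two values and form a class of Vapnik–Chervonenkis (VC) dimension at most $V$. One such path can be approximated to MISE $\epsilon^2$ with $\mathcal O(V\epsilon^{-2})$ runs (Haussler et al., 1994). Their mean requires $cV^2\epsilon^{-2}$ runs once $J_\epsilon\ge V$.

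### 5.2 Examples

If $k$ inputs are $\gamma$-shattered, then at least $2^k$ balls of radius $\gamma/3$ are needed to cover the class in the maximum norm on those inputs. We combine this observation with two standard bounds. A class of sets of VC dimension $V$ cuts out at most $(ek/V)^V$ subsets of $k\ge V$ points (Sauer, 1972). A Hölder ball of order $r$ on $[0,1]^d$ has a uniform $\gamma$-cover with $\exp(\mathcal O(\gamma^{-d/r}))$ elements (Kolmogorov and Tikhomirov, 1959). Constants in this subsection depend on the Hölder ball, and all paths take values in $[0,1]$.

#### 5.2.1 Piecewise Smooth Output

Let $Y=g_11_A+g_01_{A^c}$ on $[0,1]^d$. The random functions $g_0$ and $g_1$ lie in a Hölder ball of order $r$, and the random set $A$ lies in a known class of VC dimension $V\ge1$. For example, $A$ may be a polyhedron with a bounded number of faces on which a stockout occurs. The bounds above give $\operatorname{fat}_{\mathcal F}(\gamma)\le C(V+\gamma^{-d/r})$. The problem is therefore easy if $r>d$, even though the response surface itself may be discontinuous.

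#### 5.2.2 An Unknown Function of a Discontinuous State

Let $Y(\theta)=g(s(\theta))$ on a domain of any dimension. The random state $s:\Theta\to[0,1]$ lies in a known class whose subgraphs have VC dimension $V\ge1$. A finite $V$ exists if $s$ is computed from boundedly many real constants and random variates by boundedly many arithmetic operations and comparisons (Goldberg and Jerrum, 1995). The function $g$ is unknown, may be random, and lies in a Hölder ball of order $r\ge1$ on $[0,1]$.

After rounding to precision $c\gamma$, the state has at most $(Ck/(V\gamma))^V$ patterns on $k\ge V$ inputs. Hence
$$\operatorname{fat}_{\mathcal F}(\gamma)\le C\big(V\log(2/\gamma)+\gamma^{-1/r}\big).$$
The problem is easy whenever $r>1$. If $g$ is only Lipschitz, the cost for fixed $V$ is $\mathcal O(\epsilon^{-2}(\log\log\epsilon^{-1})^2)$.

## 6 Future Research

Theorem 2 settles when a bound on the fat-shattering dimension guarantees easiness. It does not classify individual classes. Lipschitz paths in one dimension, for instance, have a non-integrable profile and are easy. A classification would have to distinguish planned runs from discovered ones, as Theorem 1 does.

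We have not determined the exact order for $1<p<2$. The gap arises because the sizes of successive planes in Section 4 grow by a factor of order $J$, which Lemma 3 uses to keep their costs separate. For $p\ge2$, we have determined only the exponent.

A practical implementation would need a faster learner than the one in Proposition 1. Any learner satisfying Assumption 2 can be substituted. Unbounded output and an unknown class $\mathcal F$ also remain to be treated.

## A Relation to Previous Research

MLMC for parametric integration is due to Heinrich and Sindambiwe (1999) and Heinrich (2001). Heinrich (2023a,b) showed that adaptation can improve randomized rates for finite-dimensional $L_p$ classes and for Sobolev classes. Rosenbaum and Staum (2015) brought MLMC to simulation metamodeling and framed the distinction between easy and hard problems. These works concern balls in normed spaces or smoothness conditions. We know of no earlier characterization of easiness by the fat-shattering dimension. The allocation across levels in Proposition 4 is the standard one of Giles (2008).

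Randomized telescoping sums appear in McLeish (2011) and Rhee and Glynn (2015). The idea of continuing for as long as a discrepancy survives was suggested to us by the coupling estimators of Glynn and Rhee (2014). Step 2 uses inverse sampling (Haldane, 1945), and the replacement of counterexample queries by random tests goes back to Angluin (1988). The selection rule in Theorem 1 is from Nemirovski and Yudin (1983).

Proposition 1 adapts several ideas from learning theory. Alon et al. (1997) count shattered sets together with their thresholds. Hanneke (2012) uses the probability of shattering to guide active learning, and Goel et al. (2023) use it to decide when to abstain. Blanchard et al. (2026) obtain optimal bounds for that abstention problem from weighted shattering potentials. Trading chosen queries for a logarithmic saving in counterexamples is due to Bshouty et al. (1996).

Equation (10) and the Cauchy–Schwarz step that follows it are the van Trees argument (Gill and Levit, 1995). The random choice of domain in Lemma 2 avoids the logarithmic factor that the VC dimension of a $J$-fold union can have in general (Eisenstat and Angluin, 2007).
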